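\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newtheorem{asu}{Assumption}
\newcommand{\cl}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\E}{\bb{E}}
\newcommand{\PP}{\bb{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\LARGE \bf Multiple empirical integrals under long-range\\[3pt] dependence and Hermite shifts of white noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study multiple empirical integrals for triangular arrays that are conditionally independent given a long-memory Gaussian sequence, under moment and Hermite rank conditions on the conditional densities. At the critical sampling rate, slowly truncated series of these integrals converge to Wiener chaos expansions evaluated at white noise plus an independent Hermite noise. If the kernels may depend on time, this holds for all square-integrable expansions exactly when the Hurst index $H$ of the Hermite process exceeds $3/4$. The main step extends Cheridito's theorem to Hermite processes of every order: Brownian motion plus an independent Hermite process is equivalent to Brownian motion if $H>3/4$, and is otherwise singular to it and not a semimartingale. For a general independent centered shift of chaos order at most $q\ge2$, we prove equivalence when the covariance is in the Schatten class of exponent $q/(q-1)$, and show that this exponent is optimal.
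\end{abstract}

Mathematics Subject Classification (2020) 60F05 (1st); 60G30, 60G22, 60H05 (2nd)

\section{Introduction}

Let $X_{n,1},\dots,X_{n,n}$ be random elements of a space $E$ with common distribution $P_n$. Suppose that $(n/a_n)P_n$ increases to an infinite measure $\mu$, where $a_n\to\infty$ and $a_n=o(n)$. If the entries of each row are independent, then $a_n^{-1/2}\sum_i(\delta_{X_{n,i}}-P_n)$ converges to a Brownian random measure, or white noise, with control measure $\mu$. Bai and Chen \cite{BC} showed that this convergence extends to the whole Wiener chaos. Write $I_k^{(n)}$ for the off-diagonal $k$-fold integral with respect to the normalized empirical measure, and $I_k$ for the multiple Wiener-It\^o integral. For every square-integrable chaos expansion they found $K_n\nearrow\infty$ with
\begin{equation}\label{eq:BC}
\sum_{k=0}^{K_n}I_k^{(n)}(h^{(k)})\Rightarrow\sum_{k=0}^\infty I_k(h^{(k)}).
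\end{equation}
See \cite{DM} for a related theorem on symmetric statistics. Dependent rows were left open in \cite[Remark 3.3]{BC}, with the suggestion that long-range dependence could produce new limits.

For single integrals, the effect of long memory is well understood. With a fixed marginal distribution, the sequential empirical process of a subordinated long-memory Gaussian sequence converges to a Hermite process times a deterministic function. Dehling and Taqqu \cite{DT} proved this and deduced limit theorems for U-statistics with kernels of bounded variation. When only a vanishing fraction of the sample is used, the Hermite term competes with white noise. This is known for kernel density estimators \cite{WM} and for tail empirical processes \cite{KS}. At the critical rate one expects a limit of the form
\[
V(dt,dx)=W(dt,dx)+\theta\,dZ(t)\,g(x)\mu(dx),
\]
where $W$ is white noise and $Z$ is an independent Hermite process.

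An analogue of \eqref{eq:BC} needs much more than convergence to $V$. The right-hand side of \eqref{eq:BC} is an arbitrary square-integrable functional of white noise, defined only up to null sets. Evaluating all such functionals at $V$ requires the law of $V$ to be absolutely continuous with respect to that of $W$. The Cameron-Martin theorem does not apply, since the paths of $Z$ are not absolutely continuous. For a Hermite process of order one, that is, a fractional Brownian motion with $H>1/2$, Cheridito \cite{Ch} proved that equivalence holds exactly when $H>3/4$; see also \cite{vZ}. These proofs use that the sum is Gaussian. Non-Gaussian random shifts have been studied for independent coordinates \cite{SW} and in connection with Gaussian multiplicative chaos \cite{Sh}. To our knowledge, the question has not been settled for Hermite processes of any order $q\ge2$.

The goal of this paper is to answer the long-memory question of \cite{BC} for arrays that are conditionally independent given a Gaussian sequence, as specified in Assumption \ref{asu2}. This class includes extremes of stochastic volatility sequences with bounded volatility and Pareto noise, and small values of fractional Gaussian noise. Theorem \ref{thm:free} gives the limit for the integrals of \cite{BC}. Theorem \ref{thm:seq} treats kernels that also depend on time, and gives a necessary and sufficient condition for the limit theorem. At the critical rate the condition is $H>3/4$, a threshold that single integrals do not detect. Under additional smoothness, no truncation is needed (Proposition \ref{prop:notrunc}).

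These results rest on Theorem \ref{thm:hermite}, which extends Cheridito's theorem to all Hermite processes. For $q\ge3$ it does not follow from the covariance and the chaos order. Indeed, Theorem \ref{thm:schatten} identifies the optimal Schatten condition for general shifts of order $q$, and for the covariance of a Hermite process that condition is $H>1-1/(2q)$. To reach $3/4$ we combine a multiscale estimate with Gaussian concentration (Lemma \ref{lem:key}).

Section \ref{s2} sets out the assumptions and the integrals. The results are stated in Section \ref{s3} and proved in Section \ref{s4}.

\section{Preliminaries}\label{s2}

\subsection{Notation and basic assumptions}

We write $\|X\|_p$ for the $L^p(\PP)$ norm of a random variable, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Hilbert space norms and inner products, and $\mu(f)=\int f\,d\mu$. The symbol $\sum'$ denotes a sum over pairwise distinct indices, and a prime on a random object denotes an independent copy. The monic Hermite polynomials are $\He_l$. A function of a standard Gaussian vector has \emph{rank at least $d$} if it is orthogonal to all polynomials of degree less than $d$. Constants $C,c>0$ may vary between occurrences.

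The first assumption is that of \cite{BC}, on a standard Borel space.

\begin{asu}\label{asu1}
The measure $\mu$ on the standard Borel space $(E,\cl E)$ is non-atomic, $\sigma$-finite and infinite. Each $X_{n,i}$ has law $P_n$. We have $a_n\to\infty$, $a_n=o(n)$, and $\mu_n:=(n/a_n)P_n\nearrow\mu$ setwise.
\end{asu}

Thus $\rho_n:=d\mu_n/d\mu\nearrow1$ almost everywhere. Fix a set $B\in\cl E$ such that either $B=E$ or $\mu(B)<\infty$. All kernels will be supported in $B$ in each space variable.

\begin{asu}\label{asu2}
Let $q\ge1$ be an integer and $0<D<1/q$. Let $\xi=(\xi_i)$ be a stationary standard Gaussian sequence whose covariance $r(k)$ is eventually positive and regularly varying with index $-D$.
\begin{enumerate}[(a)]
\item Given $\xi$, the variables $X_{n,1},\dots,X_{n,n}$ are independent. On $B$, the conditional law of $X_{n,i}$ is $(1+u_n(\xi_i,x))P_n(dx)$, where $u_n\ge-1$.
\item There is a bounded $b\in L^2(B,\mu)$ such that $\|u_n(\xi_0,x)\|_p\le C_p\,b(x)$ for all $p<\infty$, all $n$ and all $x\in B$.
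\item We have $u_n(z,x)=\sum_{l\ge q}g_{n,l}(x)\He_l(z)$, and $g_{n,q}\to g\ne0$ in $L^2(B,\mu)$.
\item We have $a_nr(n)^q\to\theta^2$ for some $\theta\in[0,\infty)$.
\end{enumerate}
\end{asu}

Finitely many rows may be discarded throughout. We call the sampling rate \emph{critical} if $\theta>0$. By the theorem of Dobrushin and Major \cite{DoM} and Taqqu \cite{Ta},
\begin{equation}\label{eq:DMT}
\frac1{n\,r(n)^{q/2}}\sum_{i\le nt}\He_q(\xi_i)\Rightarrow Z(t),\qquad 0\le t\le1,
\end{equation}
in finite-dimensional distributions. Here $Z$ is the \emph{Hermite process} of order $q$ and Hurst index $H=1-qD/2\in(1/2,1)$. It is continuous and $H$-self-similar, has stationary increments, and lies in the $q$th Wiener chaos; see \cite{PT}. The covariance of $dZ$ has kernel $q!\,|s-t|^{2H-2}$. This kernel defines a bounded operator on $L^2(0,1)$, which is Hilbert-Schmidt exactly when $H>3/4$.

Set
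\[
\kappa_n^2=\frac{a_n^2}{n}\sum_{|k|<n}r(k)^{2q}.
\]
By Karamata's theorem,
\begin{equation}\label{eq:kar}
\frac{a_n}n\sum_{|k|<n}|r(k)|^q=O(1),\qquad
\frac{\kappa_n}{a_nr(n)^q}\to\begin{cases}c\in(0,\infty),&H>3/4,\\ \infty,&H\le3/4.\end{cases}
\end{equation}

We use two facts about a nonzero $X$ in the sum of the Wiener chaoses of order at most $d$:
\begin{equation}\label{eq:tails}
\PP(|X|>t\|X\|_2)\le C_d\,e^{-c_dt^{2/d}},\qquad \PP(|X|\le t\|X\|_2)\le C_d\,t^{1/d},\qquad t>0.
\end{equation}
The first follows from hypercontractivity \cite[Chapter 6]{Ja}. The second is the dimension-free inequality of Carbery and Wright \cite{CW}.

\subsection{Multiple stochastic integrals}\label{s22}

Let $m$ be a non-atomic $\sigma$-finite measure with $L^2(m)$ separable, and let $W$ be white noise with control measure $m$. Let $\cl H(m)$ be the space of sequences $h=(h^{(k)})_{k\ge0}$ of symmetric kernels $h^{(k)}\in L^2(m^k)$ with $\sum_kk!\|h^{(k)}\|^2<\infty$. Integrals of order zero are constants.

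A \emph{noise} is a bounded linear map $V:L^2(m)\to L^2(\PP)$. Its law is the law on $\bb R^{\bb N}$ of its coordinates in an orthonormal basis. Equivalence and singularity of two such laws do not depend on the basis, because the coordinates in one basis are almost sure limits, along a subsequence common to both noises, of finite linear combinations of those in another.

Suppose that the law of $V$ is absolutely continuous with respect to that of $W$. Write $I_k(f)=\Phi(W)$ with $\Phi$ measurable, and define $I_k^V(f)=\Phi(V)$. If $\phi_1,\dots,\phi_k$ have disjoint supports, then $I_k^V(\phi_1\otimes\dots\otimes\phi_k)=\prod_jV(\phi_j)$. Absolute continuity preserves convergence in probability. Hence $I^V_k$ is continuous in probability on $L^2(m^k)$, and $\sum_kI_k^V(h^{(k)})$ converges in probability for every $h\in\cl H(m)$.

From now on $m=dt\otimes\mu$ on $(0,1]\times B$. With $Z$ independent of $W$, define
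\[
V(\phi)=W(\phi)+\theta\int_0^1\mu\big(\phi(t,\cdot)g\big)\,dZ(t),\qquad\phi\in L^2(m).
\]
Its restriction to functions of $x$ alone is $\bar V=\bar W+\theta Z(1)g\mu$, where $\bar W$ is white noise with control measure $\mu|_B$. The laws of $\bar V$ and $\bar W$ are equivalent by the Cameron-Martin theorem, applied conditionally on $Z(1)$.

We turn to the empirical integrals. Put $\Delta_i=((i-1)/n,i/n]$ and
\[
\eta_i(dt,dx)=a_n^{-1/2}\,n1_{\Delta_i}(t)\,dt\,(\delta_{X_{n,i}}-P_n)(dx),\qquad W_n=\sum_{i=1}^n\eta_i.
\]
Thus $W_n$ is the normalized sequential empirical measure, and $\bar W_n=W_n((0,1]\times\cdot)$ is the measure studied in \cite{BC}. For $f\in L^2(B^k,\mu^k)$ and $f\in L^2(m^k)$ respectively, set
\[
I_k^{(n)}(f)=\int'_{B^k}f\,d\bar W_n\cdots d\bar W_n,\qquad
J_k^{(n)}(f)=\sideset{}{'}\sum_{i_1,\dots,i_k}\int f\,d\eta_{i_1}\cdots d\eta_{i_k}.
\]
The first integral omits the diagonals in space. The second omits repeated observation times, and is a weighted U-statistic.

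\section{Main results}\label{s3}

We begin with moment bounds for the empirical integrals.

\begin{prop}\label{prop:mom}
Under Assumptions \ref{asu1} and \ref{asu2}, for each $k$ there is $C_k$ such that
\[
\|J_k^{(n)}(f)\|_2\le C_k(1+\kappa_n)^{k/2}\|f\|,\qquad f\in L^2(m^k).
\]
If $f$ does not depend on time, then $\|J_k^{(n)}(f)\|_2\le C_k\|f\|$ and $\|I_k^{(n)}(f)-J_k^{(n)}(f)\|_2\to0$.
\end{prop}

The proof is in Section \ref{s41}. The next two theorems, proved in Section \ref{s44}, are the long-memory versions of \eqref{eq:BC}.

\begin{thm}\label{thm:free}
Under Assumptions \ref{asu1} and \ref{asu2}, for every $h\in\cl H(\mu|_B)$ there is $K_n\nearrow\infty$ such that
\[
\sum_{k=0}^{K_n}I_k^{(n)}(h^{(k)})\Rightarrow\sum_{k=0}^\infty I_k^{\bar V}(h^{(k)}).
\]
\end{thm}

For instance, $I_2^{\bar V}(\phi\otimes\phi)=(\bar W(\phi)+\theta Z(1)\mu(\phi g))^2-\mu(\phi^2)$. So at the critical rate, limits of different orders need not be orthogonal.

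\begin{thm}\label{thm:seq}
Under Assumptions \ref{asu1} and \ref{asu2}, the following are equivalent.
\begin{enumerate}[(i)]
\item $\sup_n\kappa_n<\infty$.
\item The sequence $J_2^{(n)}(f)$ is tight for every $f\in L^2(m^2)$.
\item The laws of $V$ and $W$ are equivalent, and for every $h\in\cl H(m)$ there is $K_n\nearrow\infty$ such that
\begin{equation}\label{eq:limit}
\sum_{k=0}^{K_n}J_k^{(n)}(h^{(k)})\Rightarrow\sum_{k=0}^\infty I_k^V(h^{(k)}).
\end{equation}
\end{enumerate}
If $\theta>0$, these statements hold if and only if $H>3/4$.
\end{thm}

When $H<3/4$, condition (i) reads $a_n=O(\sqrt n)$. There is then a range of subcritical rates in which $W_n$ converges to white noise but some double integral is not tight.

The equivalence of laws in (iii) comes from the following theorem.

\begin{thm}\label{thm:hermite}
Let $\beta$ be a standard Brownian motion on $[0,1]$. Let $Z$ be a nonzero multiple of an independent Hermite process of any order $q\ge1$ and Hurst index $H\in(1/2,1)$.
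\begin{enumerate}[(i)]
\item If $H>3/4$, the law of $\beta+Z$ is equivalent to Wiener measure. In particular, $\beta+Z$ is a semimartingale in its own filtration.
\item If $H\le3/4$, the law of $\beta+Z$ is singular to Wiener measure, and $\beta+Z$ is not a semimartingale in its own filtration.
\end{enumerate}
\end{thm}

For $q=1$ this is known \cite{Ch}. We compare it with what the covariance and the chaos order alone can give.

\begin{thm}\label{thm:schatten}
Let $q\ge2$ and let $W=(W_j)$ be i.i.d.\ standard normal. Let $Y=(Y_j)$ have coordinates in the sum of the Wiener chaoses of orders $1,\dots,q$ of a Gaussian process independent of $W$. Suppose that the covariance matrix $R$ of $Y$ is bounded on $\ell^2$.
\begin{enumerate}[(i)]
\item If $\tr R^{q/(q-1)}<\infty$, the laws of $W+Y$ and $W$ are equivalent.
\item If $\tr R^2=\infty$, they are singular.
\item Let $(\lambda_j)$ be bounded with $\lambda_j\ge cj^{-\alpha}$ for some $0<\alpha<1-1/q$. There is $Y$ in the $q$th chaos with $R=\operatorname{diag}(\lambda_j)$ for which the laws are singular. Hence the exponent in (i) cannot be increased.
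\end{enumerate}
\end{thm}

Theorems \ref{thm:hermite} and \ref{thm:schatten} are proved in Section \ref{s43}.

\begin{rem}
For $q=2$, parts (i) and (ii) show that the Feldman-H\'ajek dichotomy holds for second chaos shifts, with the same Hilbert-Schmidt criterion as for Gaussian ones. For $q\ge3$ that criterion fails. The eigenvalues of the kernel $|s-t|^{2H-2}$ on $[0,1]$ are of exact order $j^{1-2H}$ \cite{Ro}. So if $3/4<H<1-1/(2q)$, there is a shift with the same covariance and chaos order as $dZ$ that gives a singular law, whereas $dZ$ gives an equivalent one.
\end{rem}

As in \eqref{eq:BC}, the sequence $K_n$ in Theorem \ref{thm:seq} depends on $h$ and may grow slowly. Additional regularity removes this restriction; the proof is in Section \ref{s44}.

\begin{prop}\label{prop:notrunc}
Suppose that Assumptions \ref{asu1} and \ref{asu2} hold with $H>3/4$ and $r(k)\sim ck^{-D}$, and that $\xi$ has a spectral density bounded by $C|\omega|^{D-1}$ on $[-\pi,\pi]$. Suppose also that $u_n(\cdot,x)$ is of class $C^{2q+1}$ with $|\partial_z^lu_n(z,x)|\le b(x)e^{C|z|}$ for $0\le l\le2q+1$. Then \eqref{eq:limit} holds for every $h\in\cl H(m)$ and every $K_n\to\infty$, including the untruncated case $K_n=n$.
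\end{prop}

\begin{exam}
Let $\mu$ be Lebesgue measure on $E=[0,\infty)$, let $B$ be a bounded interval, and let $L_n=n/a_n$ be increasing, with $a_n$ as in Assumptions \ref{asu1} and \ref{asu2}(d).

(a) Let $v>0$ be bounded, with $v-1$ of Hermite rank $q$, and let $U_i$ be i.i.d.\ uniform on $(0,1)$ and independent of $\xi$. The array $X_{n,i}=L_nU_i/v(\xi_i)$ records the extremes of the stochastic volatility sequence $v(\xi_i)/U_i$. Here $\rho_n(x)=\E[v(\xi_0);\,xv(\xi_0)\le L_n]$, and $u_n(z,x)=v(z)-1$ on $B$ for large $n$. Both assumptions hold, and every order $q$ occurs.

(b) Let $\xi^*$ be standard fractional Gaussian noise with Hurst index $H^*=1-D/2>3/4$, and put $X_{n,i}=|\xi_i^*|/s_n$ with $s_n=\sqrt{\pi/2}/L_n$. Then $\rho_n(x)=e^{-s_n^2x^2/2}$. The spectral density of $\xi^*$ is bounded below, so for small $\sigma>0$ we can write $\xi_i^*=c\xi_i+\sigma\zeta_i$, with $c^2+\sigma^2=1$ and $\zeta_i$ i.i.d.\ standard normal and independent of $\xi$. With $\varphi$ the normal density,
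\[
1+u_n(z,x)=\frac{\varphi((s_nx-cz)/\sigma)+\varphi((s_nx+cz)/\sigma)}{2\sigma\varphi(s_nx)}.
\]
Both assumptions hold with $q=2$ and $g=-c^2/2$ on $B$, so $Z$ is the Rosenblatt process. At the critical rate, the statements in Theorem \ref{thm:seq} hold exactly when $H^*>7/8$, and Proposition \ref{prop:notrunc} then applies.
\end{exam}

\section{Proofs}\label{s4}

\subsection{Moment bounds for multiple empirical integrals}\label{s41}

The argument for the first lemma is due to Nourdin and Nualart \cite{NN}.

\begin{lem}\label{lem:NN}
Let $\xi$ be a stationary standard Gaussian sequence with covariance $r$. If $p\ge2$ and $F:\bb R^2\to\bb R$ has rank at least $d\ge0$, then
\[
\Big\|\sum_{i=1}^NF(\xi_i,\xi_i')\Big\|_p\le C_{p,d}\,\|F(\xi_0,\xi_0')\|_p\Big(N\sum_{|k|<N}|r(k)|^d\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
For $d=0$ this is the triangle inequality. Let $d\ge1$, and denote the Malliavin derivative and divergence by $\nabla$ and $\operatorname{div}$. With $F_l$ the chaos components of $F$, put $\Psi=\nabla^d\sum_{l\ge d}\frac{(l-d)!}{l!}F_l$. Then $F=\operatorname{div}^d\Psi$. Meyer's inequalities and the multiplier theorem \cite[Sections 1.4 and 1.5]{Nu} give $\sum_{j\le d}\|\nabla^j\Psi\|_{L^p}\le C\|F\|_{L^p}$, and show that $\operatorname{div}^d$ is bounded from $\bb D^{d,p}$ to $L^p$.

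Realize $\zeta_i=(\xi_i,\xi_i')$ in an isonormal process through isometric embeddings $\iota_i$ of $\bb R^2$ with $\iota_i^*\iota_{i'}=r(i-i')\mathrm{Id}$. Then $\sum_iF(\zeta_i)=\operatorname{div}^dU$, where $U=\sum_i\iota_i^{\otimes d}\Psi(\zeta_i)$. For $0\le j\le d$,
\[
\|\nabla^jU\|^2=\sum_{i,i'}r(i-i')^{d+j}\langle\nabla^j\Psi(\zeta_i),\nabla^j\Psi(\zeta_{i'})\rangle.
\]
Take $L^{p/2}(\PP)$ norms and apply the triangle and Cauchy-Schwarz inequalities.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mom}]
We may take $f$ symmetric. On $(0,1]\times B$, the measure $\E[\eta_i\mid\xi]$ has $m$-density
\[
y_i(t,x)=\sqrt{a_n}\,1_{\Delta_i}(t)\rho_n(x)u_n(\xi_i,x),
\]
and we identify the two. Put $Y_n=\sum_iy_i$. For $\phi\in L^2(m^l)$ and a set $N$ of at most $k$ indices, let
\[
T_N(\phi)=\sideset{}{'}\sum_{i_1,\dots,i_l\notin N}\langle\phi,y_{i_1}\otimes\dots\otimes y_{i_l}\rangle.
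\]

\noindent\textbf{Step 1}. We have $\langle Y_n,Y_n'\rangle=(a_n/n)\sum_iF_n(\xi_i,\xi_i')$, where $F_n(z,z')=\mu(\rho_n^2u_n(z,\cdot)u_n(z',\cdot))$. The function $F_n$ has rank at least $2q$ and moments bounded in $n$. By Lemma \ref{lem:NN}, $\|\langle Y_n,Y_n'\rangle\|_p\le C_p\kappa_n$. Hence
\[
\E\langle\phi,Y_n^{\otimes l}\rangle^4=\langle\phi^{\otimes4},\E Y_n^{\otimes4l}\rangle\le\|\phi\|^4\big(\E\langle Y_n,Y_n'\rangle^{4l}\big)^{1/2}\le C\kappa_n^{2l}\|\phi\|^4.
\]
The $y_i$ have disjoint time supports, so $T_N(\phi)$ equals $\langle\phi1_A,Y_n^{\otimes l}\rangle$ for a deterministic set $A$. Therefore
\begin{equation}\label{eq:T1}
\|T_N(\phi)\|_4\le C\kappa_n^{l/2}\|\phi\|.
\end{equation}

If $\phi$ does not depend on time, we may replace $y_i$ by $\bar y_i=(\sqrt{a_n}/n)\rho_nu_n(\xi_i,\cdot)\in L^2(B,\mu)$. Inclusion-exclusion over coincidences among the indices gives
\[
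|T_N(\phi)|\le C\|\phi\|\Big(\Big\|\sum_i\bar y_i\Big\|+\Big(\sum_i\|\bar y_i\|^2\Big)^{1/2}\Big)^l.
\]
The first term in the parentheses is bounded in every $L^p(\PP)$, by Minkowski's inequality, Lemma \ref{lem:NN} for each $x$, and \eqref{eq:kar}. The second has $L^p(\PP)$ norm $O(\sqrt{a_n/n})$. In this case we obtain
\begin{equation}\label{eq:T2}
\|T_N(\phi)\|_4\le C\|\phi\|.
\end{equation}

\noindent\textbf{Step 2}. Splitting $\eta_i$ into $\eta_i-y_i$ and $y_i$ gives $J_k^{(n)}(f)=\sum_j\binom kjS_j$, where
\[
S_j=\sideset{}{'}\sum_{\mathbf i=(i_1,\dots,i_j)}\int T_{\mathbf i}\big(f(\mathbf s,\cdot)\big)\prod_{l=1}^j(\eta_{i_l}-y_{i_l})(ds_l),\qquad s_l=(t_l,x_l).
\]
Given $\xi$, terms with different index sets are orthogonal. Centering and time averaging do not increase conditional second moments. Since $\mu_n\le\mu$,
\[
\E S_j^2\le j!\sideset{}{'}\sum_{\mathbf i}\int_{\prod_l(\Delta_{i_l}\times B)}\E\Big[T_{\mathbf i}\big(f(\mathbf s,\cdot)\big)^2\prod_{l=1}^j\big(1+u_n(\xi_{i_l},x_l)\big)\Big]m^j(d\mathbf s).
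\]
The product is uniformly bounded in $L^2(\PP)$ by Assumption \ref{asu2}(b). The Cauchy-Schwarz inequality, together with \eqref{eq:T1} or \eqref{eq:T2}, yields the two bounds on $J_k^{(n)}$.

\noindent\textbf{Step 3}. The observations in $B$ are almost surely distinct. Expand $I_k^{(n)}(f)$ in terms of the atoms and $nP_n$, and then write $\delta_{X_{n,i}}=(\delta_{X_{n,i}}-P_n)+P_n$. For $n\ge k$ this gives
\[
I_k^{(n)}(f)=\sum_{j=0}^k\binom kjc_{n,j,k-j}J_j^{(n)}(f_{n,j}),\qquad\sum_{d\ge0}c_{n,j,d}\frac{z^d}{d!}=\Big(1+\frac z{\sqrt n}\Big)^{n-j}e^{-z\sqrt n}.
\]
Here $f_{n,j}$ is the contraction of $f$ with $k-j$ copies of $\sqrt{a_n/n}\,\rho_n$. The generating function converges locally uniformly on $\bb C$ to $e^{-z^2/2}$, so each coefficient is bounded in $n$. The functions $\sqrt{a_n/n}\,\rho_n$ have norm at most one in $L^2(\mu)$ and tend weakly to zero. Approximating $f$ by finite sums of products shows that $\|f_{n,j}\|\to0$ for $j<k$. By Step 2 these terms vanish in $L^2(\PP)$, and the term $j=k$ is $J_k^{(n)}(f)$.
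\end{proof}

\subsection{Exponential moments of the overlap}

Step 1 above used moments of the overlap $\langle Y_n,Y_n'\rangle$. For absolute continuity we need exponential moments, which can be infinite. The next lemma restores them on sets of large probability. Deducing Gaussian tails from a bound under Cameron-Martin perturbations is a known device; see \cite{FO}. The point here is that if both ends of the perturbation are typical, the bound is linear in its size, whatever the value of $q$.

\begin{lem}\label{lem:key}
Let $0<qD<1/2$. Let $\xi$ be a stationary standard Gaussian sequence with $|r(k)|\le C_0(1+|k|)^{-D}$ and spectral density at most $C_0|\omega|^{D-1}$. Let $u$ be a $C^{2q+1}$ map from $\bb R$ to a Hilbert space, of rank at least $q$, with $\|u^{(l)}(z)\|\le C_0e^{C_0|z|}$ for $0\le l\le2q+1$. Put
\[
\Gamma_n(z,z')=n^{qD-1}\sum_{i=1}^n\langle u(z_i),u(z_i')\rangle,\qquad z,z'\in\bb R^n,
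\]
and write $\xi$ also for $(\xi_1,\dots,\xi_n)$. For all $\varepsilon,t>0$ there are Borel sets $G_n\subset\bb R^n$ such that
\[
\PP(\xi\in G_n)\ge1-\varepsilon,\qquad\E\big[e^{t|\Gamma_n(\xi,\xi')|};\ \xi,\xi'\in G_n\big]\le C(\varepsilon,t,q,D,C_0).
\]
\end{lem}

\begin{proof}
Fix $0<\delta\le D/2$ with $(2q+1)\delta<1/2-qD$. Starting from $\cl P_0=\{\{1,\dots,n\}\}$, form $\cl P_{j+1}$ by halving each non-singleton interval of $\cl P_j$ as evenly as possible. For $j\le J=\lceil\log_2n\rceil$, the partition $\cl P_j$ has at most $2^j$ intervals, with lengths between $\ell_j/2$ and $2\ell_j$, where $\ell_j=n2^{-j}$. The partition $\cl P_J$ consists of singletons. Let $A_j$ be the operator that averages a vector over each interval of $\cl P_j$, and put $\tau_j=\ell_j^{-D/2}$. We regard $A_0w$ as a number, take products of vectors coordinatewise, and write $|\cdot|_2$ and $|\cdot|_\infty$ for the Euclidean and maximum norms.

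\noindent\textbf{Step 1}. For $0\le l\le2q$, let $w_l=w_l(z,z')$ have coordinates $\langle u^{(l)}(z_i),u(z_i')\rangle$. By Gaussian integration by parts, each coordinate has rank at least $2q-l$. Since $2qD<1$, Lemma \ref{lem:NN} shows that each coordinate of $A_jw_l(\xi,\xi')$ has $L^p(\PP)$ norm at most $C_p\tau_j^{2q-l}$. Each coordinate of $A_j\xi$ has norm at most $C_p\tau_j$. Define
\begin{align*}
G^0&=\big\{z:\ |z|_\infty\le M\sqrt{\ln(n+1)},\ \ |A_jz|_\infty\le M2^{j\delta}\tau_j\text{ for all }j\big\},\\
G(z')&=\big\{z\in G^0:\ |A_jw_l(z,z')|_\infty\le M2^{j\delta}\tau_j^{2q-l}\text{ for all }j,l\big\},\\
G_n&=\big\{z'\in G^0:\ \PP(\xi\in G(z'))\ge1/2\big\}.
\end{align*}
A union bound with $p\delta>1$ shows that $\PP(\xi\in G(\xi'))\to1$ as $M\to\infty$, uniformly in $n$. By Markov's inequality we can fix $M$ so that $\PP(\xi\in G_n)\ge1-\varepsilon$ for all $n$. Constants may now depend on $M$.

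\noindent\textbf{Step 2}. Let $\Sigma$ be the covariance matrix of $\xi$. Suppose that $\phi\in\bb R^n$ sums to zero on each interval of $\cl P_j$. Its sequence $\Phi$ of partial sums satisfies $|\Phi|_2\le2\ell_j|\phi|_2$, and $|\hat\phi(\omega)|\le|\omega||\hat\Phi(\omega)|$. Splitting the spectral integral at $|\omega|=1/\ell_j$, we get
\[
\langle\phi,\Sigma\phi\rangle\le C\ell_j^{1-D}|\phi|_2^2+C\ell_j^{-1-D}|\Phi|_2^2\le C\ell_j^{1-D}|\phi|_2^2.
\]
The range of the orthogonal projection $A_{j+1}-A_j$ consists of such vectors. So for $v=\Sigma^{1/2}e$ and $v_j=A_jv$,
\begin{equation}\label{eq:CM}
A_0|v_{j+1}-v_j|\le n^{-1/2}|v_{j+1}-v_j|_2\le C2^{-j/2}\tau_j|e|_2.
\end{equation}

\noindent\textbf{Step 3}. Let $z'\in G_n$, $z\in G(z')$ and $z+v\in G^0$, where $v=\Sigma^{1/2}e$. We claim that
\begin{equation}\label{eq:linear}
|\Gamma_n(z+v,z')|\le C(1+|e|_2).
\end{equation}
Since $e^{C\sqrt{\ln(n+1)}}=O(n^\delta)$, Taylor's formula gives
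\begin{equation}\label{eq:taylor}
|\Gamma_n(z+v,z')|\le n^{qD}\sum_{l=0}^{2q}|A_0(w_lv^l)|+Cn^{qD+\delta}A_0\big(|v|^{2q+1}\big).
\end{equation}
The term $l=0$ is at most $M$. Both $z$ and $z+v$ lie in $G^0$, so $|v_j|_\infty\le2M2^{j\delta}\tau_j$. For $1\le l\le2q$, write $v^l=v_0^l+\sum_{j<J}(v_{j+1}^l-v_j^l)$. The $j$th difference is constant on the intervals of $\cl P_{j+1}$, so in its product with $w_l$ we may replace $w_l$ by $A_{j+1}w_l$ without changing the average. By \eqref{eq:CM},
\begin{align*}
|A_0(w_lv^l)|&\le C\tau_0^{2q}+C\sum_{j<J}\big(2^{j\delta}\tau_j^{2q-l}\big)\big(2^{j\delta}\tau_j\big)^{l-1}2^{-j/2}\tau_j|e|_2\\
&=Cn^{-qD}\Big(1+|e|_2\sum_{j<J}2^{j(l\delta+qD-1/2)}\Big).
\end{align*}
The sum is bounded by the choice of $\delta$. The same telescoping bounds the last term of \eqref{eq:taylor} by
\[
Cn^\delta\tau_0+C|e|_2\sum_{j<J}n^\delta\tau_j\,2^{j(2q\delta+qD-1/2)}.
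\]
As $n^\delta\tau_j=2^{j\delta}\ell_j^{\delta-D/2}\le C2^{j\delta}$, this is also at most $C(1+|e|_2)$. This proves \eqref{eq:linear}.

\noindent\textbf{Step 4}. Write $\xi=\Sigma^{1/2}\zeta$ with $\zeta$ standard normal in $\bb R^n$, and fix $z'\in G_n$. The set $\{x:\Sigma^{1/2}x\in G(z')\}$ has Gaussian measure at least $1/2$. By Gaussian concentration, its distance $d$ from $\zeta$ satisfies $\PP(d>s)\le e^{-s^2/2}$. On $\{\xi\in G^0\}$, \eqref{eq:linear} gives $|\Gamma_n(\xi,z')|\le C(1+d)$. Take exponential moments and integrate over $z'\in G_n$.
\end{proof}

\subsection{Proofs of the theorems on shifts of white noise}\label{s43}

The following is a version of the standard truncated second moment method; see, e.g., \cite{PWB}.

\begin{lem}\label{lem:second}
Let $W$ be an i.i.d.\ standard normal sequence and $Y$ an independent random sequence. Let $Y_n$ be random elements of $\ell^2$ with $Y_n\Rightarrow Y$ in $\bb R^{\bb N}$. Suppose that for each $\varepsilon>0$ there are events $G_n$ with $\PP(G_n)\ge1-\varepsilon$ and
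\[
\sup_n\E\big[e^{\langle Y_n,Y_n'\rangle};\,G_n\cap G_n'\big]<\infty,
\]
where $(Y_n',G_n')$ is an independent copy of $(Y_n,G_n)$. Then the laws of $W+Y$ and $W$ are equivalent.
\end{lem}

\begin{proof}
Let $\gamma$ be the law of $W$, and take $(Y_n,G_n)$ independent of $W$. By the Cameron-Martin formula, the measure $\PP(W+Y_n\in\cdot\,;G_n)$ has a $\gamma$-density whose second moment is the expectation displayed above. Hence
\[
\PP(W+Y_n\in A)\le\varepsilon+C_\varepsilon\gamma(A)^{1/2}.
\]
For open $A$, the same bound holds for $W+Y$ by the portmanteau theorem. Outer regularity of $\gamma$ then gives absolute continuity.

Conversely, suppose that $\PP(W+Y\in A)=0$. Let $A^*$ be the union of the translates of $A$ by finitely supported rational vectors. The Cameron-Martin theorem, applied given $Y$, shows that $\PP(W+Y\in A^*)=0$. By the first part, $\gamma(A^*)\ne1$. The Gaussian zero-one law \cite[Section 2.5]{Bo} gives $\gamma(A^*)=0$, and so $\gamma(A)=0$.
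\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:schatten}]
(i) Put $p=q/(q-1)$. After a change of basis, $R=\operatorname{diag}(\lambda_j)$ with $\sum_j\lambda_j^p<\infty$. Thus $\sum_j\lambda_j^{p-1}Y_j^2<\infty$ almost surely. For any $a>0$, we can choose $N$ and then $M$ so that
\[
G=\Big\{\sum_{j\le N}Y_j^2\le M,\ \ \sum_{j>N}\lambda_j^{p-1}Y_j^2\le a\Big\}
\]
has probability at least $1-\varepsilon$. We estimate $\Gamma=\sum_{j\le n}Y_jY_j'$ on $G\cap G'$ with a cutoff that depends on the level, as in Nelson's argument \cite{Ne}.

For $t>0$, put $\vartheta=(a/t)^{q-1}$. The terms with $j\le N$ contribute at most $M$. Those with $j>N$ and $\lambda_j>\vartheta$ contribute at most $a\vartheta^{1-p}=t$. Given $Y'$, the sum of the remaining terms is a centered chaos variable of order at most $q$. On $G'$ its conditional variance is at most
\[
\sum_{j>N,\ \lambda_j\le\vartheta}\lambda_j(Y_j')^2\le a\vartheta^{2-p}=a^{q-1}t^{2-q}.
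\]
By \eqref{eq:tails}, $\PP(\Gamma>M+2t;\,G\cap G')\le C_q\exp(-c_qa^{-1/p}t)$. Take $a$ so small that $c_qa^{-1/p}\ge3$. Then Lemma \ref{lem:second} applies to the truncations $(Y_1,\dots,Y_n,0,\dots)$.

(ii) Let $R_N$ be the upper left $N\times N$ block of $R$. Put $A=R_N/(\tr R_N^2)^{1/2}$ and $Q_N(x)=\langle x,Ax\rangle-\tr A$. Then
\[
Q_N(W+Y)=Q_N(W)+2\langle W,AY\rangle+\langle Y,AY\rangle.
\]
We have $\E Q_N(W)^2=2$, and $\E\langle W,AY\rangle^2$ is at most the operator norm of $R$. The last term has chaos order at most $2q$ and mean $(\tr R_N^2)^{1/2}\to\infty$, so it tends to infinity in probability by \eqref{eq:tails}. Thus $Q_N$ is tight under one law and diverges in probability under the other, which gives singularity.

(iii) We use the spiked tensor model; see \cite{PWB}. For $M=2,4,8,\dots$, identify the indices $M^q<j\le2M^q$ with the tuples $(i_1,\dots,i_q)\in\{1,\dots,M\}^q$. Set $Y_j=\sqrt{\lambda_j}\,\zeta^1_{i_1}\cdots\zeta^q_{i_q}$, where $\zeta^1,\dots,\zeta^q$ are independent standard normal vectors in $\bb R^M$, chosen anew for each $M$. For every other $j$, let $Y_j/\sqrt{\lambda_j}$ be a product of $q$ new standard normal variables. Then $R=\operatorname{diag}(\lambda_j)$.

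Let $Q_M(x)$ be the largest inner product of the tensor $(x_j/\sqrt{\lambda_j})_{M^q<j\le2M^q}$ with a tensor product of $q$ unit vectors. For $x=W$, each such inner product is centered normal with variance at most $CM^{q\alpha}$. A union bound over a net of cardinality $e^{CM}$ gives $Q_M(W)=O(M^{(q\alpha+1)/2})=o(M^{q/2})$ in probability. On the other hand, $Q_M(Y)=\prod_l\|\zeta^l\|\sim M^{q/2}$ in probability. Since $Q_M$ is a seminorm, $M^{-q/2}Q_M$ tends to $0$ under the law of $W$ and to $1$ under that of $W+Y$.

Finally, if $p>q/(q-1)$, take $\lambda_j=j^{-\alpha}$ with $1/p<\alpha<1-1/q$. Then $\tr R^p<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hermite}]
Identify a continuous path starting at zero with the sequence of integrals of the Haar functions against it. This turns $\beta$ into an i.i.d.\ standard normal sequence.

(i) Put $D=2(1-H)/q$, so that $qD<1/2$. Let $\xi$ be fractional Gaussian noise with Hurst index $1-D/2$. It satisfies $r(k)\sim ck^{-D}$ and the hypotheses of Lemma \ref{lem:key}; see \cite{PT}. Let $Y_n$ be the sequence of Haar coefficients of $t\mapsto c_1r(n)^{-q/2}\He_q(\xi_{\lceil nt\rceil})$. For a suitable constant $c_1$, \eqref{eq:DMT} shows that $Y_n$ converges in law to the sequence representing $Z$. Moreover, $\langle Y_n,Y_n'\rangle$ is a bounded multiple of $\Gamma_n(\xi,\xi')$ with $u=\He_q$. Lemmas \ref{lem:key} and \ref{lem:second} give equivalence. The semimartingale property follows from Girsanov's theorem.

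(ii) The covariance of $dZ$ is bounded and not Hilbert-Schmidt, so Theorem \ref{thm:schatten}(ii) gives singularity. For the last assertion, put $X=\beta+Z$. It suffices to show that the integrals against $X$ of simple predictable processes bounded by one are not bounded in probability.

Let $d_i$ denote the increment over $((i-1)/N,i/N]$. The quantity $\varrho(k)=N^{2H}\E[d_iZ\,d_{i-k}Z]$ does not depend on $N$ and is of exact order $k^{2H-2}$. Hence $s_K^2=\sum_{k=1}^K\varrho(k)^2\to\infty$. Fix $K$, and for $K<i\le N$ put
\[
L_i(X)=\frac{\sqrt N}{s_K}\sum_{k=1}^K\varrho(k)\,d_{i-k}X,\qquad S_N=\sum_{i>K}L_i(Z)\,d_iZ.
\]
Then $\E S_N\sim s_KN^{3/2-2H}$. The $L_i(\beta)$ are standard normal and $K$-dependent, while $\|d_iZ\|_p=O(N^{-H})$ and $\|L_i(Z)\|_p=O(N^{1/2-H})$. Taylor's formula gives
\begin{align*}
\sum_i\sin L_i(X)\,d_iX={}&e^{-1/2}S_N+\sum_i\sin L_i(X)\,d_i\beta+\sum_i\sin L_i(\beta)\,d_iZ\\
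&+\sum_i\big(\cos L_i(\beta)-e^{-1/2}\big)L_i(Z)\,d_iZ+O\Big(\sum_iL_i(Z)^2|d_iZ|\Big).
\end{align*}
Given $Z$, the second term is a martingale transform with second moment at most one. The third and fourth are conditionally sums of centered $K$-dependent variables, and have $L^2(\PP)$ norms $O(N^{1/2-H})$. The last has mean $O(N^{2-3H})$. So the last three terms are $o(N^{3/2-2H})$ in probability.

By \eqref{eq:tails}, $\PP(|S_N|\ge c_0\E S_N)\ge3/4$ for some $c_0>0$ depending only on $q$. Since $N^{3/2-2H}\ge1$, for large $K$ and then large $N$ the left-hand side exceeds $c_0s_K/4$ in absolute value with probability at least $1/2$. As $s_K\to\infty$, the proof is complete.
\end{proof}

\subsection{Proofs of the limit theorems}\label{s44}

\begin{lem}\label{lem:fdd}
Under Assumptions \ref{asu1} and \ref{asu2}, $W_n$ converges to $V$ in finite-dimensional distributions on the sets $T\times A$, where $T$ is an interval, $A\subset B$ and $\mu(A)<\infty$.
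\end{lem}

\begin{proof}
Let $\phi$ be a finite linear combination of indicators of such sets, and put $\phi_i(x)=n\int_{\Delta_i}\phi(t,x)\,dt$. With $Y_n$ as in Section \ref{s41}, the difference $W_n(\phi)-\langle Y_n,\phi\rangle$ is, given $\xi$, a sum of independent centered terms bounded by $Ca_n^{-1/2}$. Its conditional variance is
\[
\frac1n\sum_i\mu_n\big(\phi_i^2(1+u_n(\xi_i,\cdot))\big)-\frac{a_n}{n^2}\sum_i\mu_n\big(\phi_i(1+u_n(\xi_i,\cdot))\big)^2.
\]
The summands of the first sum have covariances $O(|r(i-j)|^q)$, and the second term has mean $O(a_n/n)$. So the variance tends to $m(\phi^2)$ in probability. By Lindeberg's theorem, the conditional characteristic function converges in probability to that of $W(\phi)$.

It remains to treat the $\xi$-measurable variable $\langle Y_n,\phi\rangle=(\sqrt{a_n}/n)\sum_i\mu_n(\phi_iu_n(\xi_i,\cdot))$. Its components of order above $q$ have total variance at most $C(a_n/n)\sum_{|k|<n}|r(k)|^{q+1}$. This tends to zero by \eqref{eq:kar}, because $r(k)\to0$ and $a_n=o(n)$. The component of order $q$ converges in law to $\theta\int\mu(\phi(t,\cdot)g)\,dZ(t)$, by \eqref{eq:DMT} and Assumption \ref{asu2}(c), (d). Hence $W_n(\phi)\Rightarrow V(\phi)$, and the Cram\'er-Wold device applies.
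\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seq}]
The final assertion follows from \eqref{eq:kar}, and (iii) clearly implies (ii).

\emph{(i) implies (iii).} By \eqref{eq:kar}, either $\theta=0$, so that $V=W$, or $\theta>0$ and $H>3/4$. In the second case, the process $V(1_{(0,t]}\otimes g/\|g\|)$ is a Brownian motion plus $\theta\|g\|Z$. On the orthogonal complement of $L^2(0,1)\otimes g$, the noise $V$ equals $W$ and is independent of this process. Theorem \ref{thm:hermite}(i) shows that the laws of $V$ and $W$ are equivalent.

Consider kernels $f=1_{T_1\times A_1}\otimes\dots\otimes1_{T_k\times A_k}$, where $\mu(A_j)<\infty$ and the intervals $T_j$ are at positive distance from each other. Their span is dense in $L^2(m^k)$. For large $n$ we have $J_k^{(n)}(f)=\prod_jW_n(T_j\times A_j)$. By Lemma \ref{lem:fdd}, finitely many such integrals converge jointly to the corresponding $I_k^V(f)$. Proposition \ref{prop:mom}, the continuity of $I_k^V$ and the approximation theorem \cite[Theorem 3.2]{Bi} give, for each fixed $K$,
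\begin{equation}\label{eq:fixedK}
\sum_{k=0}^KJ_k^{(n)}(h^{(k)})\Rightarrow\sum_{k=0}^KI_k^V(h^{(k)}).
\end{equation}
Choose $n_1<n_2<\cdots$ so that the L\'evy distance between the laws of the two sides is at most $1/K$ for $n\ge n_K$. Put $K_n=K$ for $n_K\le n<n_{K+1}$. The series $\sum_kI_k^V(h^{(k)})$ converges in probability by Section \ref{s22}, so \eqref{eq:limit} follows.

\emph{(ii) implies (i).} Each $J_2^{(n)}$ is a continuous linear map from $L^2(m^2)$ to $L^0(\PP)$. By (ii) and the Banach-Steinhaus theorem, these maps are equicontinuous. Suppose that $\kappa_n\to\infty$ along a subsequence, to which we restrict. Choose $k_0\ge1$ with $r(k)>0$ for $k\ge k_0$, and put
\[
f_n=\frac{a_n}{\kappa_n^2}\sum_{|i-j|\ge k_0}r(i-j)^q\,(1_{\Delta_i}\otimes g)\otimes(1_{\Delta_j}\otimes g).
\]
Then $\|f_n\|\le\|g\|^2/\kappa_n\to0$, so $J_2^{(n)}(f_n)\to0$ in probability. By Proposition \ref{prop:mom} this sequence is bounded in $L^2(\PP)$, and hence its mean tends to zero. However, for large $n$,
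\begin{align*}
\E J_2^{(n)}(f_n)&=\frac{a_n^2}{\kappa_n^2n^2}\sum_{|i-j|\ge k_0}\ \sum_{l\ge q}l!\,\mu_n(gg_{n,l})^2\,r(i-j)^{q+l}\\
&\ge\frac{c\,a_n^2}{\kappa_n^2n}\sum_{k_0\le k\le n/2}r(k)^{2q}.
\end{align*}
By regular variation, the last sum is at least a constant times $\sum_{|k|<n}r(k)^{2q}$. So the mean is bounded away from zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Kernels $f=1_{A_1\times\dots\times A_k}$, with disjoint $A_j\subset B$ of finite measure, span a dense subspace of $L^2(B^k,\mu^k)$. For these, $I_k^{(n)}(f)=\prod_j\bar W_n(A_j)$, so Lemma \ref{lem:fdd} gives joint convergence to $I_k^{\bar V}(f)$. By Proposition \ref{prop:mom}, $\limsup_n\|I_k^{(n)}(f)\|_2\le C_k\|f\|$ for every $f$. The analogue of \eqref{eq:fixedK} follows by approximation. The laws of $\bar V$ and $\bar W$ are equivalent, so $K_n$ can be chosen as in the previous proof.
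\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:notrunc}]
Collapse $E\setminus B$, if it is nonempty, to one point $*$. This does not affect the integrals. Extend $u_n$ by
\[
u_n(z,*)=-\frac1{P_n(E\setminus B)}\int_Bu_n(z,x)P_n(dx),
\]
so that $1+u_n(\xi_i,\cdot)$ is the conditional density of the collapsed observation. When $B\ne E$ we have $P_n(B)\to0$. By the Cauchy-Schwarz inequality, the extension then multiplies the $L^2(\mu_n)$ norms of $u_n$ and its $z$-derivatives by a bounded factor. Thus $z\mapsto u_n(z,\cdot)\in L^2(\mu_n)$ satisfies the hypotheses of Lemma \ref{lem:key}, with $C_0$ independent of $n$.

Let $\PP_0$ be the law of the collapsed row when its entries are i.i.d.\ with law $P_n$. Given $\xi=z$, the actual row has $\PP_0$-density $\Lambda_z=\prod_i(1+u_n(z_i,X_{n,i}))$, and
\[
\E_0[\Lambda_z\Lambda_{z'}]=\prod_{i=1}^n\Big(1+\frac{a_n}n\mu_n\big(u_n(z_i,\cdot)u_n(z_i',\cdot)\big)\Big)\le\exp\big(a_nn^{-qD}\,\Gamma_n(z,z')\big).
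\]
The inequality holds because the factors are nonnegative. Since $a_nn^{-qD}$ is bounded, Lemma \ref{lem:key} and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:contig}
\PP(A)\le\varepsilon+C_\varepsilon\PP_0(A)^{1/2}
\end{equation}
for every event $A$ determined by the collapsed row, uniformly in $n$.

Under $\PP_0$, the integrals $J_k^{(n)}$ of different orders are orthogonal. Step 2 of the proof of Proposition \ref{prop:mom}, with $u_n=0$, gives $\E_0J_k^{(n)}(h^{(k)})^2\le k!\|h^{(k)}\|^2$. By Chebyshev's inequality and \eqref{eq:contig}, for every $s>0$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\PP\Big(\Big|\sum_{K<k\le K_n}J_k^{(n)}(h^{(k)})\Big|>s\Big)=0.
\]
Since $H>3/4$, the sequence $\kappa_n$ is bounded and \eqref{eq:fixedK} holds. The approximation theorem now yields \eqref{eq:limit}.
\end{proof}

\end{document}
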